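# CHORD: The Price of Synchronous Edge Aggregation in Multi-Model Federated Learning with Unequal Round Counts

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-model hierarchical federated learning, vehicles train several models, an edge server aggregates each model synchronously, and each model has its own number of edge rounds. We ask which round counts make this synchronization free, meaning that every fleet can finish in the time its busiest vehicle spends working. The answer is arithmetic: synchronization is free exactly when any two distinct counts are in a ratio $(q+1):q$. A sorting rule, CHORD, is then optimal without knowing any training time. For every other set of counts, optimal sequencing has no polynomial-time approximation scheme unless P = NP. We also give an exact min–max formula for the worst-case slowdown. For counts up to $K$, it is $(c^*+o(1))\ln K$ with $1/2\le c^*\le 18/29$, whereas ranking tasks round by round costs $\ln K-O(1)$. Using a recent coloring theorem, we show that the best polynomial-time approximation ratio has the same order as the slowdown, for every set of counts.

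## I. Introduction

In the vehicle-edge-cloud architecture of Yang et al. [1], a vehicle trains its tasks one at a time. It can start the next round of a task only after the edge server (ES) has aggregated the current one. A vehicle may therefore sit idle with work outstanding. Their method, HEART, reduces this waiting by ranking tasks within each round. Task $j$ has its own round count $K^{\langle j\rangle}$, which HEART takes as an input. We show that these counts determine whether the delay can always be removed.

### A. Investigations on Scheduling with Synchronization

Feige and Scheideler [2] used jobs of different frequencies to separate job shop makespan from its elementary lower bounds. Mastrolilli and Svensson [3] combined that idea with graph coloring to prove inapproximability. Recently, Ma et al. [4] obtained a tight logarithmic threshold for flow shops, with one long operation per machine. Our lower bounds borrow this frequency mechanism.

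Our problem is a special case of unique-machine precedence scheduling, which Guruswami, Ren and Tang [5] proved hard to approximate within any constant. Our first reduction, like theirs, uses hyperedge machines and pigeonholing. The hardness results in [3]–[5] do not apply to tasks that repeat one identical parallel round. Coflow models [6] allow work to be interrupted, which removes the effect studied here. Cai and Kong [7] study non-preemptive periodic tasks with integer period ratios and prescribed deadlines. We know of no earlier characterization of the counts for which synchronization is free or tractable.

### B. Motivation and Overview of the Approach

We encode a training sequence as a word and express its worst-case latency through repeated letters. This identifies one fleet that is worst for all scheduling methods. It also leads to *Count-based Half-integer ORDering* (CHORD). The underlying order is Webster's apportionment order, used for assembly lines by Inman and Bulfin [8]. The sets on which it is free are known from Heath-Brown's work on the divisor function [9].

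### C. Summary of Contributions

- *An exact price.* Theorem 1 determines the worst-case slowdown for every set of counts.
- *A dichotomy.* Theorem 2 shows that each set is either free and solved by sorting, or costly and hard to approximate. The counts $8,9,10$ used in [1] are free, although every round-by-round method loses at least 10% on some fleet.
- *Tight orders.* Theorems 3 and 4 determine the growth of the price and the approximability up to absolute constants.

Section II gives the model, Sections III and IV state the results, and Section V gives examples. The proofs are in the Appendix.

## II. Background and Preliminaries

We consider one ES during one global iteration, after tasks have been assigned. A *fleet* specifies a task set $\mathcal J_n$ for each vehicle $n$, and a time $p_{n,j}\ge0$ per round for each $j\in\mathcal J_n$.

**Definition 1 (Schedule).** A schedule of length $T$ gives each task $j$ aggregation instants
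$$0=\beta_{j,0}\le\beta_{j,1}\le\dots\le\beta_{j,K^{\langle j\rangle}}=T.$$
In each *window* $[\beta_{j,k-1},\beta_{j,k}]$, every vehicle $n$ with $j\in\mathcal J_n$ performs one uninterrupted *operation* of length $p_{n,j}$. Of any two operations on a vehicle, one ends no later than the other starts.

The least length $\mathrm{OPT}$ is at least the *load*
$$C=\max_n\sum_{j\in\mathcal J_n}K^{\langle j\rangle}p_{n,j}.$$

**Definition 2 (Price).** For a finite nonempty set $S$ of positive integers, $\pi(S)$ is the supremum of $\mathrm{OPT}/C$ over fleets with $C>0$ and all counts in $S$. The numbers of tasks and vehicles are arbitrary.

**Lemma 1 (Blocking).** *If $j\in\mathcal J_n$, no window of $j$ lies in the interior of an operation of vehicle $n$.*

*Proof.* Otherwise $n$ could not perform its operation for that window. ∎

**Remark 1 (Scope).** We assume constant training times and no dropouts, and include upload time in $p_{n,j}$. If uploads may overlap computation, our schedules stay feasible and our lower bounds apply to instantaneous uploads.

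Zero lengths are only a convenience. Sort the $M$ operations of a schedule by start time, then end time, then round. Delay the $i$th by $(i-1)\epsilon$ and lengthen it by $\epsilon$. This shows that adding $\epsilon$ to all times increases $\mathrm{OPT}$ by between $0$ and $M\epsilon$. Thus the prices and approximation gaps below persist, with arbitrarily small loss, for positive times.

## III. Modeling the Time Overhead of Training Sequences

An *$S$-word* $\lambda$ is a sequence in which each letter $K\in S$ occurs exactly $K$ times. Its $k$th occurrence stands for round $k$. To run the word, merge tasks of equal count by concatenating their operations on each vehicle. Each vehicle then performs its operations in the order of $\lambda$, as early as possible.

Positions $s<t$ are *linked* if $\lambda_s,\dots,\lambda_t$ contains a repeated letter. A *chain* is a set of pairwise linked positions; it suffices to check consecutive members. Define
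$$W(\lambda)=\max_{\text{chains }I}\ \sum_{t\in I}\frac1{\lambda_t}.$$

The *diagonal fleet* $D(S)$ has one task and one vehicle for each $K\in S$. Every vehicle trains every task. Vehicle $K$ needs time $1/K$ for task $K$ and time zero for the others, so $C=1$. We call its positive operations *long*.

**Theorem 1 (Exact Price).** *For every $S$,*
$$\pi(S)=\mathrm{OPT}(D(S))=\min_\lambda W(\lambda).$$
*A word $\lambda$ finishes by time $W(\lambda)C$ on every fleet with counts in $S$.*

In particular, knowing the training times does not improve the worst-case ratio to the load.

## IV. Problem Formulation and Design of CHORD

### A. Optimization Problem

For fixed $S$, problem $\mathcal P(S)$ asks for a shortest schedule of a given fleet with counts in $S$.

Call $S$ *superparticular* if $b-a$ divides $a$ for all $a<b$ in $S$. Equivalently, each ratio $b/a$ equals $(q+1)/q$ for some integer $q$. Examples are $\{8,9,10\}$ and $\{6,8,9,12\}$. Such sets can be arbitrarily large: if $S$ is one and $L=\operatorname{lcm}S$, then so is $\{L\}\cup(L+S)$.

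For $S=\{K_1<\dots<K_m\}$ and $K_0=0$, put
$$R(S)=\sum_{i=1}^m\frac{K_i-K_{i-1}}{K_i}.$$
For $[K]=\{1,\dots,K\}$, this is the harmonic number $H_K$.

### B. Stagewise Scheduling through CHORD

*Stage 1: Forming phases.* If $S$ is superparticular, use one phase. Otherwise, let $f(x)$ be the largest element of $\{0,6,8,9,12\}$ not exceeding $x$. In phase $i=1,\dots,\max S$, give task $j$ exactly $f\big(18K^{\langle j\rangle}/(29i)\big)$ rounds. Append 12 phases with one round per task.

*Stage 2: Ordering a phase.* If a task has $u$ rounds in the phase, give its $k$th round the key $(k-\frac12)/u$. Run the word obtained by sorting the keys, breaking ties arbitrarily. Concatenate the phases and delete surplus rounds.

### C. Theoretical Guarantees

**Theorem 2 (Dichotomy).**

1. *If $S$ is superparticular, then $\pi(S)=1$, and CHORD has the optimal length $C$ on every fleet.*
2. *Otherwise $\pi(S)>1$. Moreover, for some $\epsilon(S)>0$, it is NP-hard to distinguish $\mathrm{OPT}=C$ from $\mathrm{OPT}>(1+\epsilon(S))C$, even with at most three tasks per vehicle.*

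**Corollary 1 (Two Counts).** *If $a<b$ and $\rho=a\bmod(b-a)$, then*
$$\pi(\{a,b\})=\frac{(a+\rho)(b-\rho)}{ab}.$$

A schedule is *round-by-round* if every vehicle completes its round-$k$ operations before starting any of round $k+1$. The per-iteration rankings of HEART [1, Algs. 1 and 3] have this form.

**Theorem 3 (Growth).**

1. *For every $S$, we have $R(S)/2\le\pi(S)\le R(S)$. Any round-by-round order, run as early as possible, finishes by $R(S)C$.*
2. *As $K\to\infty$,*
$$\frac{\pi([K])}{\ln K}\longrightarrow c^*:=\inf_S\frac{\pi(S)}{R(S)}\in\Big[\frac12,\frac{18}{29}\Big].$$
*For counts in $[K]$, CHORD finishes by $(\frac{18}{29}H_K+12)C$.*
3. *If $k_1<\dots<k_s$ lie in $S$ and have gaps of at least two, every round-by-round schedule of $D(S)$ has length at least*
$$1+\sum_{i=2}^s\frac{k_i-k_{i-1}-1}{k_i}.$$
*For $S=[K]$, this gives $\ln K-O(1)$.*

**Theorem 4 (Approximability).**

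1. *For every constant $\gamma\ge1$, there is an $S$ for which approximating $\mathcal P(S)$ within $\gamma$ is NP-hard.*
2. *Given the theorem of [12], approximating $\mathcal P(S)$ within $R(S)/96$ is NP-hard whenever $R(S)\ge96$. Hence, unless P = NP, the best polynomial-time ratio is $\Theta(\pi(S))$, uniformly in $S$.*

Only Theorem 4(2) depends on the preprint [12], whose statement is given in Appendix E.

## V. Numerical Evaluations

For the counts used in [1], CHORD produces
$$(10,9,8)^4\ (10,9,10)\ (8,9,10)^4.$$
This word is optimal for every assignment and all training times. Table I evaluates the theorems on this and other sets. Closer counts need not be better: $\{5,10\}$ is free, while $\{7,10\}$ is not.

**Table I. Worst-case length divided by load**

| $S$ | Price $\pi(S)$ | Any round-by-round method | Problem $\mathcal P(S)$ |
|---|---|---|---|
| $\{8,9,10\}$ | $1$ | $\ge 11/10$ | solved by sorting |
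| $\{6,8,9,12\}$ | $1$ | $\ge 17/12$ | solved by sorting |
| $\{5,10\}$ | $1$ | $\ge 7/5$ | solved by sorting |
| $\{7,10\}$ | $36/35$ | $\ge 6/5$ | NP-hard |
| $\{1,3\}$ | $4/3$ | $\ge 4/3$ | NP-hard |

## VI. Conclusion and Future Work

One divisibility condition decides both whether synchronous aggregation is free and whether optimal sequencing is tractable. In general, the price grows logarithmically in the largest count. We have not determined the leading constant $c^*$, and we do not know whether $18/29$ is its value. The price under time-varying channels also remains open.

## Appendix

### A. Proof of Theorem 1

**Step 1: A word finishes by $W(\lambda)C$.** After merging, identify tasks with letters. An operation that does not start at zero starts at the end of either

- (i) the preceding operation on its vehicle, or
- (ii) an operation in the preceding round of its task.

Tracing backward from the last completion gives a path of operations with increasing positions in $\lambda$. Their lengths sum to the schedule length.

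Cut this path at every step of type (ii). Each piece lies on one vehicle $n$. If it contains $m_K$ operations of letter $K$, its duration is
$$\sum_K m_Kp_{n,K}\le C\max_K\frac{m_K}{K}.$$
In each piece, select all positions of one maximizing letter. Selected positions in the same piece carry equal letters. Selected positions in different pieces enclose a cut, whose two ends carry equal letters. The selection is therefore a chain, and the total duration is at most $W(\lambda)C$.

**Step 2: A schedule of $D(S)$ yields a word.** Fix a schedule of length $T$. For a round $x$ of any task, let $[l_x,r_x]$ be its window and $[s_x,e_x]$ its long operation. Thus $l_x\le s_x<e_x\le r_x$. Define
$$x\to_1y\iff r_x<e_y,\qquad x\to_2y\iff s_x<l_y.$$
Each relation is transitive and irreflexive. Lemma 1 excludes $x\to_1y\to_2x$.

Their union is acyclic. Indeed, a shortest cycle would alternate between the relations and have length at least four. It would contain $x\to_1y\to_2z\to_1u$. If $r_x<e_u$, then $x\to_1u$ shortens the cycle. Otherwise $r_z<e_u\le r_x<e_y$, giving the excluded cycle $z\to_1y\to_2z$.

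Take a linear order extending both relations. Successive rounds of a task satisfy $\to_1$, so this order is an $S$-word $\lambda$. Whenever $x$ equals or precedes $y$, we have $e_x\le r_y$ and $l_x\le s_y$.

If $x$ precedes and is linked to $y$, the subword from $x$ to $y$ contains successive rounds $z,z'$ of some task. Hence
$$e_x\le r_z=l_{z'}\le s_y.$$
The long operations of a chain thus have disjoint interiors, and $W(\lambda)\le T$. Together, the two steps give
$$\pi(S)\le\min_\lambda W(\lambda)\le\mathrm{OPT}(D(S))\le\pi(S).\qquad∎$$

### B. The Free Case and Two Counts

Call $[(k-1)/K,k/K]$ the *ideal window* of round $k$ of letter $K$.

**Lemma 2.** *For $a<b$, an ideal window of $b$ lies in the interior of an ideal window of $a$ if and only if $b-a$ does not divide $a$.*

*Proof.* Let $g=\gcd(a,b)$. The $a$ open windows of $a$ together contain $b-g$ multiples of $1/b$. Each contains at least one, since its length exceeds $1/b$. Some window therefore contains two exactly when $b-g>a$. As $g=\gcd(a,b-a)$, this is equivalent to $(b-a)\nmid a$. ∎

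*Proof of the price statements in Theorem 2.* Suppose $S$ is superparticular. CHORD sorts the ideal windows $[l_x,r_x]$ by midpoint. By Lemma 2, none lies in the interior of another, so both endpoints are nondecreasing in this order. For linked $x,y$ enclosing successive rounds $z,z'$ of a task,
$$r_x\le r_z=l_{z'}\le l_y.$$
The ideal windows of a chain therefore have total length at most one. Thus $W(\lambda)\le1$, and Theorem 1 applies.

Conversely, if $\pi(S)=1$, then $D(S)$ has a schedule of length one. All its windows must be ideal and filled by their long operations. Lemmas 1 and 2 force $S$ to be superparticular. ∎

*Proof of Corollary 1.* Write $d=b-a$ and $a=qd+\rho$, so that $(q+1)d=b-\rho$.

For the upper bound, use $\rho$ phases with round counts $(q+1,q+2)$ and $d-\rho$ phases with counts $(q,q+1)$. Their loads are at most $(q+1)C/a$ and $(q+1)C/b$, respectively. Each phase is free, and these bounds sum to $(a+\rho)(b-\rho)C/(ab)$.

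For the lower bound, cut any word between all equal adjacent letters. A piece with $x$ letters $a$ and $y$ letters $b$ has $y\le x+1$. We claim
$$\max\{bx,ay\}\ge(b-\rho)x+\rho(q+1)(y-x).$$
If $y\le x$ or $x\ge q+1$, the right side is at most $bx$. Otherwise $y=x+1$ and $x\le q$, and $ay$ exceeds the right side by $(d-\rho)(q-x)\ge0$.

In each piece, select the letter of larger total weight. This gives a chain. Summing the claim over the pieces yields
$$ab\,W(\lambda)\ge(b-\rho)a+\rho(q+1)d=(a+\rho)(b-\rho).\qquad∎$$

### C. Proof of the Hardness in Theorem 2

We use the following theorem of [10]: *for every constant $c\ge2$, it is NP-hard to distinguish 2-colorable 3-uniform hypergraphs from those that are not $c$-colorable.* Here a coloring must leave no edge monochromatic.

Choose $a<b$ in $S$ with $d=b-a$, $a=qd+\rho$ and $0<\rho<d$. Set
$$y_0=\frac{q+2}{q+1},\qquad \delta=\frac1{3b(q+1)},\qquad y=(1+\delta)y_0,\qquad \eta=\frac\delta b.$$
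Given a hypergraph with at least one edge, build the following fleet.

- Each vertex $v$ has a task $A_v$ of count $a$ and a task $B_v$ of count $b$.
- A vehicle for $v$ trains $A_v$ in time $y$ and $B_v$ in time zero.
- A vehicle for each edge trains the edge's three tasks $B_v$, each in time $1/3$.

**Step 1: A 2-coloring gives $\mathrm{OPT}=C=b$.** Divide $[0,b]$ into $\rho$ blocks of length $q+2$, followed by $d-\rho$ blocks of length $q+1$. From the left end of each block, place intervals of length $y_0$ back to back: $q+1$ in a long block and $q$ in a short one.

There are $a$ intervals, each inside some $[k-1,k+1]$ with integer $0<k<b$. Since the final block is short, they all end by $b-1/(q+1)$. After multiplying all coordinates by $1+\delta$, they have length $y$ and still lie in $[0,b]$.

For a red vertex $v$, use these intervals as the operations of $A_v$. Give $B_v$ the instants $\beta_k=\min\{(1+\delta)k,b\}$. Each operation has at most one instant in its interior. Every window of $B_v$ therefore has a point outside these disjoint interiors, where its zero-length operation can be placed. For a blue vertex, use the time reversal of this construction.

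Red instants satisfy $k\le\beta_k\le k+1/3$, and blue instants satisfy $k-1/3\le\beta_k\le k$. During $[k-1,k]$, each edge vehicle performs round $k$ of a blue task first, of a red task last, and of its remaining task between them. All three operations lie in their windows. The schedule has length $b$, which is the load of an edge vehicle.

**Step 2: If $T\le b+\eta$, every $B_v$ has a window shorter than $1-\eta$.** Suppose some $B_v$ has none. Then any $m\ge1$ of its windows have total length at most
$$b+\eta-(b-m)(1-\eta)\le m+\delta.$$
Since $y>1+\delta$, each operation of $A_v$ has one of $\beta_1,\dots,\beta_{b-1}$ in its interior. By Lemma 1, it has exactly one. Mark these $a$ distinct indices.

If $q+1$ consecutive indices were marked, their operations would fit in $q+2$ windows. This is impossible because
$$(q+1)y=(1+\delta)(q+2)>q+2+\delta.$$
The $d-1$ unmarked indices therefore separate the marked ones into at most $d$ runs, each of length at most $q$. This gives $a\le qd$, contradicting $\rho>0$.

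**Step 3: Such a schedule gives a bounded coloring.** Color $v$ by the vector $(\lfloor2\beta_k/\eta\rfloor)_{k=0}^b$ formed from the instants of $B_v$. The number of colors is bounded in terms of $a$ and $b$.

On a monochromatic edge, corresponding instants differ by less than $\eta/2$. By Step 2, the edge vehicle would then perform three operations of total length one inside an interval shorter than one. Hence no edge is monochromatic, and the theorem follows with $\epsilon(S)=\eta/b$. ∎

### D. Proof of Theorem 3

**Part 1.** If $K_{i-1}<k\le K_i$, every task with a round $k$ has count at least $K_i$. Each vehicle's work in that round is thus at most $C/K_i$. Summing over $k$ proves the upper bounds.

For the lower bound, fix a word and build a chain greedily. Scan all occurrences of $K_1$, then of $K_2$, and so on. Select a position if it is linked to every position already selected. Let $N_i$ be the number selected after scanning $K_i$, with $N_0=0$.

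At that point, each occurrence of $K_i$ equals, or is unlinked to, a selected position. A selected position accounts for at most two occurrences, because the farther of two occurrences on the same side is linked to it. Thus $N_i\ge K_i/2$. With $1/K_{m+1}=0$,
$$W(\lambda)\ge\sum_i\frac{N_i-N_{i-1}}{K_i}=\sum_iN_i\Big(\frac1{K_i}-\frac1{K_{i+1}}\Big)\ge\frac{R(S)}2.$$

**Part 2.** By definition, $\pi([K])\ge c^*H_K$.

For the converse, fix $U=\{u_1<\dots<u_t\}$, and put $u_0=0$ and $r=R(U)\ge1$. Let $f(x)$ be the largest element of $U\cup\{0\}$ not exceeding $x$. In phase $i=1,\dots,K$, give a task of count $\kappa$ exactly $f(\kappa/(ri))$ rounds. The phase has load at most $C/(ri)$, so it can finish in time $\pi(U)C/(ri)$. In total, the task receives
$$\sum_{i=1}^K f\Big(\frac{\kappa}{ri}\Big)=\sum_{l=1}^t(u_l-u_{l-1})\Big\lfloor\frac\kappa{ru_l}\Big\rfloor\ge\kappa-u_t$$
rounds. Another $u_t$ one-round phases, each of length at most $C$, complete all tasks. Therefore
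$$\pi([K])\le\frac{\pi(U)}{R(U)}H_K+u_t.$$
As $U$ is arbitrary, the limit follows. The choice $U=\{6,8,9,12\}$ is CHORD. It has $\pi(U)=1$ and $R(U)=29/18$. Part 1 gives $c^*\ge1/2$.

**Part 3.** Vehicle $k_{i-1}$ finishes its last long operation before performing round $k_{i-1}+1$ of task $k_i$. That round must be aggregated before round $k_{i-1}+2$ starts. Hence the last $k_i-k_{i-1}-1$ long operations of task $k_i$ follow all long operations of task $k_{i-1}$. Summing their lengths proves the bound. For $S=[K]$, taking $k_i=i^2$ gives
$$1+\sum_{2\le i\le\sqrt K}\frac{2i-2}{i^2}=\ln K-O(1).\qquad∎$$

### E. Proof of Theorem 4

Write $\alpha(G)$ for the independence number of $G=(V,E)$. We use two results.

- From [11], in the form used in [3]: for every sufficiently large constant $c$, it is NP-hard to distinguish $c$-colorable graphs from graphs with $\alpha(G)\le c^{-(\log c)/25}|V|$.
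- From [12]: for every fixed $0<\delta<1/3$, it is NP-hard to distinguish 3-colorable graphs from graphs with $\alpha(G)<\delta|V|$.

**Lemma 3.** *Fix $k_1,\dots,k_s\in S$ with $k_{i+1}\ge2k_i$. From a graph $G$, one can construct in polynomial time a fleet with counts in $S$ such that*
$$\frac{s|V|}{4\,(3|V|+s\,\alpha(G))}<\mathrm{OPT}\le\chi(G).$$

*Proof.* Create a task and a vehicle for each $(v,i)\in V\times[s]$. The task has count $k_i$. Vehicle $(v,i)$ trains its own task in time $1/k_i$. It also trains every task $(u,i')$ with $uv\in E$, in time zero.

**Step 1: Upper bound.** Give each color class one unit of time, with equally spaced windows. Its positive operations use distinct vehicles. Its zero-length operations use vehicles of other colors, which have no positive operations during that time.

**Step 2: Cores.** Fix a schedule of length $T$. Let $\ell_i$ be the largest integer power of two not exceeding $1/(2k_i)$. Inside each positive operation of $(v,i)$, choose a half-open dyadic interval of length $\ell_i$, and call it a *core of $v$*. The $\ell_i$ are distinct and $k_i\ell_i>1/4$. Hence the cores have total length greater than $s|V|/4$.

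Call a core of $u$ *covered* if it is contained in a core of a neighbor of $u$.

**Step 3: Covered cores.** Fix $u$. The distinct maximal intervals among its neighbors' cores are disjoint, so they have total length at most $T$. Let $Q$ be one of them.

Each task $(u,i)$ has at most two cores in $Q$. Indeed, with three, the window of the middle one would violate Lemma 1. If $\ell_i=|Q|$, it has at most one. The cores of $u$ in $Q$ thus have total length at most
$$|Q|+2\Big(\frac{|Q|}2+\frac{|Q|}4+\cdots\Big)=3|Q|.$$
Covered cores therefore contribute at most $3T|V|$.

**Step 4: Uncovered cores.** Intersecting dyadic intervals are nested. Consequently, the vertices having an uncovered core at a given time form an independent set. Each vertex has at most $s$ cores at that time, so uncovered cores contribute at most $s\,\alpha(G)T$. Adding the two contributions proves the lemma. ∎

In particular, $\alpha(G)\le|V|/s$ implies $\mathrm{OPT}>s/16$.

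For part 1, take $s=\lfloor c^{(\log c)/25}\rfloor$ and $S=\{1,2,4,\dots,2^{s-1}\}$. By [11], the gap $s/(16c)$ is NP-hard, and it is unbounded as $c$ grows.

For part 2, let $k_1=\min S$. Repeatedly let $k_{i+1}$ be the least element of $S$ that is at least $2k_i$, stopping at $k_s$. The intervals $[k_i,2k_i)$ cover $S$. In each of them, the first element contributes at most one to $R(S)$, and the others together contribute at most one. Hence $s\ge R(S)/2$. Applying [12] with $\delta=1/s$ gives a gap greater than $s/48\ge R(S)/96$. Finally, Theorem 3(1) supplies an $R(S)$-approximation and shows that $R(S)=\Theta(\pi(S))$. ∎
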